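\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\P{\mathbb P}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\F{\mathcal F}
\def\D{\mathcal D}
\def\T{\mathcal T}
\def\A{\mathcal A}
\def\1{\mathbf 1}
\def\eps{\varepsilon}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\title{Robust optimal stopping with a given past for risk measures governed by BSDEs with jumps and delayed generator}
\author{Claude}
\date{Autonomous unpublished manuscript}
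\maketitle

\begin{abstract}
We study robust optimal stopping for risk measures induced by BSDEs with jumps whose generator depends on the past of all components of the solution. We prove that two solutions with a common past can be compared at their starting time. We deduce that, at every stopping time and for every given past, the mixed control/stopping game has a value, given by a reflected BSDE. We assume a smallness condition weaker than that of Tuo and Aman, approximate attainment of the worst-case generator, and nonnegativity of the solution of one deterministic delay equation. If the jump intensity has sets of arbitrarily small positive measure, this last condition is necessary for the result to hold for all generators with the given constants. For generators independent of $y$ it follows from the usual jump condition. The result then holds when $KT<1$, where $K$ is the squared Lipschitz constant, and the constant $1$ is the best one valid for all delay measures. For generators that are Lipschitz in $L^1$ of the delay measure, a similar positivity condition gives a verification theorem with no restriction on $K$.
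\end{abstract}

\noindent\textbf{MSC}: Primary: 60H10, 60G40; Secondary: 93E20, 91G70.\\
\textbf{Keywords}: Reflected backward stochastic differential equations; Delayed generators; Jumps; Comparison principle; Optimal stopping; Dynamic risk measures; Game problems.

\section{Introduction}

A backward stochastic differential equation (BSDE, in short) defines a dynamic risk measure: the risk of a position $\xi$ is $-X$, where $X$ is the first component of the solution with terminal value $\xi$. Optimal stopping of dynamic risk measures was studied by Bayraktar, Karatzas and Yao \cite{BKY} in the Brownian case. It is related to the reflected BSDEs of El Karoui et al.\ \cite{EK}. Quenez and Sulem \cite{QS} solved the problem with jumps, together with its robust version, in which the generator is only known to belong to a family $\{f^\delta,\ \delta\in\A\}$. Their proof rests on the comparison theorem for BSDEs with jumps \cite{Ro,QS1}, which requires the slope of the generator in the jump variable to be at least $-1$.

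Delong and Imkeller \cite{DI1,DI2} developed the theory of BSDEs with delayed generator,
\[
X(t)=\xi+\int_t^Tf(s,X_s,Z_s,U_s)ds-\int_t^TZ(s)dW(s)-\int_t^T\!\!\int_EU(s,\zeta)\tilde N(ds,d\zeta),
\]
where $X_s=(X(s+v))_{-T\le v\le0}$ and the past is weighted by a probability measure $\alpha$. Reflected equations with delay were solved under smallness conditions by Zhou and Ren \cite{ZR}, by Karouf \cite{Ka}, who also gives a comparison theorem, and by Luo and Tangpi \cite{LT}. In \cite{LT} the solution is written as an ordinary Snell envelope, with the generator evaluated along that same solution. This does not solve the stopping problem for the risk measure, in which each stopping time has its own BSDE. The difficulty is that comparison fails for delayed equations \cite[Section 5]{DI1}. The substitutes known to us either hold up to a stopping time that depends on the two solutions, as in \cite{DI1}, or exclude delay in the control variable, as in \cite{We}.

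The closest work is that of Tuo and Aman \cite{TA}. Let $X^{\delta,\tau}$ be the solution with generator $f^\delta$ and terminal value $\psi(\tau)$ at time $\tau$. Let $Y$ solve the reflected equation with obstacle $\psi$ and generator $f=\min_\delta f^\delta$. They construct $Y$ under the condition $KTe\max(1,T)<1$, where $K$ is the squared Lipschitz constant. Their Theorem 5.4 states that, if the slope in the jump variable is at least $-1$, then
\begin{equation}\label{goal}
Y(\sigma)=\esssup_{\tau\ge\sigma}\,\essinf_{\delta\in\A}X^{\delta,\tau}(\sigma)=\essinf_{\delta\in\A}\,\esssup_{\tau\ge\sigma}X^{\delta,\tau}(\sigma)
\end{equation}
for $\sigma$ in a stochastic interval $[0,\widehat\sigma]$. As written, the definition of $\widehat\sigma$ involves an infimum over all pairs of stopping times, equal ones included, and gives $\widehat\sigma=0$.

Our aim is to obtain \eqref{goal} at every stopping time, and to find the exact condition on the jumps under which it is true. At time $\sigma$ we treat the past as given, so that it does not change with the later choice of $\tau$ and $\delta$. At $\sigma=0$ this is precisely the problem of \cite{TA}. At positive times the past cannot be left free: the value can then be $+\infty$, even for a bounded obstacle and an arbitrarily small linear generator (Proposition \ref{blow}).

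Let $L$ be the Lipschitz constant in $y$, let $K$ be the squared Lipschitz constant in $(z,u)$, and let $-\kappa$ be a lower bound for the slope in $u$. Define $p=0$ on $(-\infty,0)$ and
\[
p(t)=1-\kappa\,\alpha([-t,0])-L\int_0^t\Big(\int|p(s+v)|^2\alpha(dv)\Big)^{1/2}ds,\qquad t\ge0 .
\]
Our results are the following.
\begin{itemize}
\item Assume the smallness condition $({\bf A3})$ below, and that $f$ is approximately attained by the family. If $p\ge0$ on $[0,T)$, then \eqref{goal} holds for every stopping time and every past (Theorem \ref{main}). When $L^2=K$, condition $({\bf A3})$ holds if $KT\max(1,T)\le0.7$. It also holds on any horizon if the delay is short. No monotonicity in the past is assumed.
\item If the jump intensity has sets of arbitrarily small positive measure, the condition $p\ge0$ is necessary for \eqref{goal} to hold for all generators with these constants (Theorem \ref{nec}). In particular, for delayed generators depending on $y$, the bound $\kappa=1$ is not sufficient, and \cite[Theorems 2.6 and 5.4]{TA} need a further hypothesis even at $\sigma=0$.
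\item For generators independent of $y$, the bound $\kappa=1$ is sufficient, and $KT<1$ may be taken as the smallness condition. The constant $1$ cannot be increased for the uniform delay measure (Corollary \ref{cash} and Proposition \ref{KT}).
\item For generators that are Lipschitz in $L^1(\alpha)$, an analogous positivity condition gives a verification theorem for every $K$, for obstacles that are left upper semicontinuous along stopping times (Theorem \ref{verif}). This theorem does not assert that solutions exist.
\end{itemize}

The main step is a comparison principle at the starting time (Theorem \ref{comp}). The idea is to stop the difference of two solutions when it crosses zero and to apply an energy estimate. A jump may overshoot zero. The compensator of the overshoot acts at once, whereas its effect on the generator arrives later. We therefore first subtract from the difference a reserve, namely the convolution of this compensator with $p$. Absorbing pending delayed terms into the state is in the spirit of Artstein's reduction \cite{Ar} and of the computation for linear generators in \cite[Section 4]{DI1}. Once comparison is available, the passage to optimal stopping and to the game follows the scheme of \cite{QS}.

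Section 2 contains the assumptions and formulates the problem. Section 3 solves the reflected equation. Section 4 proves the comparison principle and treats a single risk measure. Section 5 deals with the robust problem and the sharpness of the assumptions.

\section{Formulation of the problem}

Fix $T>0$. Let $W$ be a $d$-dimensional Brownian motion. Let $N$ be an independent Poisson random measure on $(0,T]\times E$, where $E=\R^d\setminus\{0\}$, with $\sigma$-finite intensity $dt\,m(d\zeta)$ and compensated measure $\tilde N$. We use their augmented natural filtration $(\F_t)$. Since $\F_0$ is trivial, a stopping time is either a.s.\ zero or a.s.\ positive. The atoms of $N$ occur at distinct totally inaccessible times, so a predictable right continuous left limited (rcll) process does not jump at these times. We write $\T_\sigma$ for the set of stopping times with values in $[\sigma,T]$.

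\subsection{BSDEs with jumps, delayed generator and a given past}

We denote by $|\cdot|$ the norms of $\R$, $\R^d$ and $L^2(m)$, and we use the following spaces.
\begin{itemize}
\item $\mathcal S^2$ is the space of real adapted rcll processes $X$ with $\E\sup_{t\le T}|X(t)|^2<\infty$.
\item $\mathcal H^2$ and $\mathcal H^2_m$ are the spaces of predictable, $dt\otimes d\P$-square integrable processes with values in $\R^d$ and in $L^2(m)$.
\item $\D=\mathcal S^2\times\mathcal H^2\times\mathcal H^2_m$. For $\sigma\in\T_0$ and $H\in\D$, the set $\D(\sigma,H)$ consists of the elements of $\D$ equal to $H$ on $[0,\sigma)$. We call $H$ the \emph{past}. Note that $\D(0,H)=\D$.
\end{itemize}
For $\Theta=(X,Z,U)\in\D$ put $M^\Theta=\int_0^\cdot Z\,dW+\int_0^\cdot\int_EU\,d\tilde N$. As in \cite{DI1,DI2,TA}, we set $\Theta(t)=(X(0),0,0)$ for $t<0$. The segment of a function $x$ at time $t$ is $x_t=(x(t+v))_{-T\le v\le0}$.

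Fix a probability measure $\alpha$ on $[-T,0]$ and constants $L\ge0$, $K>0$, $\kappa>0$. For segments, put
\[
\|x\|_j=\Big(\int|x(v)|^j\alpha(dv)\Big)^{1/j},\qquad
\Lambda(y,z,u)=\big(L^2\|y\|_2^2+K\|z\|_2^2+K\|u\|_2^2\big)^{1/2}.
\]
A \emph{generator} is a map $f:\Omega\times[0,T]\times L^2(\alpha;\R\times\R^d\times L^2(m))\to\R$, measurable for the product of the progressive and Borel $\sigma$-fields, such that $\E\int_0^T|f(t,0)|^2dt<\infty$. By Fubini's theorem, changing $\Theta$ on a Lebesgue null set of times changes $f(t,\Theta_t)$ only on a null set of times.

We consider the following hypotheses. The first three are required to hold $dt\otimes d\P$-a.e., for all segments $\theta=(y,z,u)$ and $\theta'=(y',z',u')$.
\begin{description}
\item[$({\bf A1})$] $|f(t,\theta)-f(t,\theta')|\le\Lambda(\theta-\theta')$.
\item[$({\bf A1'})$] $|f(t,\theta)-f(t,\theta')|\le L\|y-y'\|_1+\sqrt K\,\|z-z'\|_1+\sqrt K\,\|u-u'\|_1$.
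\item[$({\bf A2})$] If $u\ge u'$, then
\[
f(t,y,z,u)-f(t,y,z,u')\ge-\kappa\int\!\!\int_E(u-u')(v,\zeta)\,m(d\zeta)\alpha(dv).
\]
\item[$({\bf A3})$] At least one of the following holds:
\begin{itemize}
\item[(a)] $LT<\pi/2$ and $\max(K,L^2T)\,\dfrac{\tan(LT)}{L}<1$, the fraction being $T$ if $L=0$;
\item[(b)] $\max(K,L^2)\int e^{-(1+\lambda)v}\alpha(dv)<\lambda$ for some $\lambda>0$.
\end{itemize}
\end{description}

\begin{remark}\label{remA}
The Lipschitz condition of \cite{TA} is $({\bf A1})$ with $L^2=K$, and their jump condition implies $({\bf A2})$ with $\kappa=1$. If $L^2=K$ and $KT\max(1,T)\le0.7$, then (a) holds, because $\tan x\le1.33\,x$ on $[0,\sqrt{0.7}]$. Thus $({\bf A3})$ is weaker than $KTe\max(1,T)<1$. If $\alpha$ is carried by $[-r,0]$ and $\max(K,L^2)\,r\,e^{1+r}<1$, then (b) holds with $\lambda=1/r$, whatever $T$ is. In particular, $({\bf A3})$ always holds when there is no delay.
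\end{remark}

\begin{definition}
Let $\sigma\in\T_0$, $H\in\D$, $\tau\in\T_\sigma$ and $\xi\in L^2(\F_\tau)$. A solution of the BSDE $(f,\tau,\xi)$ started from $(\sigma,H)$ is a triple $\Theta=(X,Z,U)\in\D(\sigma,H)$, equal to $(\xi,0,0)$ after $\tau$, such that
\begin{equation}\label{bsde}
X(t)=\xi+\int_t^\tau f(s,\Theta_s)ds-M^\Theta(\tau)+M^\Theta(t),\qquad\sigma\le t\le\tau.
\end{equation}
A triple $\Theta\in\D$ is a \emph{supersolution} for $f$ on $[\sigma,\tau]$ if $dX=-f(t,\Theta_t)dt-dA+dM^\Theta$ on $(\sigma,\tau]$, for some predictable rcll nondecreasing process $A$. It is a \emph{subsolution} if this holds with $+dA$ in place of $-dA$.
\end{definition}

\begin{definition}
Let $\psi\in\mathcal S^2$. A solution of the reflected BSDE $(f,\psi)$ started from $(\sigma,H)$ consists of $\Theta=(Y,Z,U)\in\D(\sigma,H)$ and a predictable nondecreasing $A\in\mathcal S^2$, null on $[0,\sigma]$, such that, for $\sigma\le t\le T$,
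\begin{equation}\label{rbsde}
\begin{gathered}
Y(t)=\psi(T)+\int_t^Tf(s,\Theta_s)ds+A(T)-A(t)-M^\Theta(T)+M^\Theta(t),\\
Y(t)\ge\psi(t),\qquad\int_{(\sigma,T]}\big(Y(s-)-\psi(s-)\big)dA(s)=0 .
\end{gathered}
\end{equation}
\end{definition}

We say that $\psi$ is \emph{l.u.s.c.} (left upper semicontinuous along stopping times) if $\limsup_n\psi(\tau_n)\le\psi(\tau)$ a.s.\ whenever $\tau_n\uparrow\tau$ in $\T_0$.

\subsection{The positivity condition}

For $j=1,2$ and $a\in(0,1]$, define $p^{(j)}$ and $\chi^a$ for $t\ge0$ by
\begin{align}
p^{(j)}(t)&=1-\kappa\,\alpha([-t,0])-L\int_0^t\|p^{(j)}_s\|_j\,ds,& p^{(j)}&=0\ \text{ on }(-\infty,0),\label{p}\\
\chi^a(t)&=a-L\int_0^t\|\chi^a_s\|_1\,ds,&\chi^a&=1\ \text{ on }(-\infty,0).\label{chi}
\end{align}
Since $\|\cdot\|_j$ is dominated by the supremum norm, Picard iteration gives unique locally bounded solutions. By Gronwall's lemma they depend continuously on $L$ and $a$, uniformly on $[0,T]$. They are right continuous and nonincreasing on $[0,\infty)$. The two conditions below go with $({\bf A1})$ and $({\bf A1'})$ respectively.
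\begin{description}
\item[$({\bf P})$] $p^{(2)}\ge0$ on $[0,T)$.
\item[$({\bf P'})$] $p^{(1)}\ge0$ on $[0,T)$, and $\chi^1(T)>0$.
\end{description}
These are non-oscillation conditions, of a kind familiar for delay equations \cite{GL}.

\begin{lemma}\label{pos}
\begin{itemize}
\item[(i)] Both conditions hold if $\kappa+LT\le1$.
\item[(ii)] Both hold, whatever $T$ is, if $\alpha$ is carried by $[-r,0]$ and $\kappa+4Lr\le1$.
\item[(iii)] If $\alpha$ is the unit mass at $-r$ and $r<T\le2r$, then $({\bf P})$ is equivalent to $\kappa+L(T-r)\le1$.
\item[(iv)] If $\kappa=1$, $L>0$, $\alpha(\{0\})<1$ and $\alpha(\{-T\})=0$, then $({\bf P})$ fails.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\bar p$ solve \eqref{p} with the positive part $\bar p^+_s$ inside the norm. It is nonincreasing on $[0,\infty)$, at most $1$, and equal to $p^{(j)}$ as long as it is nonnegative. We have $\bar p(t)\ge1-\kappa-Lt$. The same argument gives $\chi^1(T)\ge1-LT$ when $LT<1$. This proves (i).

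In (ii), if $r=0$ then $p^{(j)}(t)=(1-\kappa)e^{-Lt}$ and $\chi^1(t)=e^{-Lt}$. If $r>0$, put $a_0=1$ and $a_n=\bar p(nr)$ for $n\ge1$. Then $a_1\ge3Lr$, and $a_{n+1}\ge a_n-Lr\,a_{n-1}^+$ for $n\ge1$. Hence $a_2\ge a_1/2\ge0$. Since $Lr\le1/4$, induction gives $a_{n+1}\ge a_n/2\ge0$ for all $n\ge1$. The same recursion applies to \eqref{chi}, with $a_1\ge3/4$, and shows that $\chi^1>0$.

In (iii), $p^{(2)}=1$ on $[0,r)$ and $p^{(2)}(t)=1-\kappa-L(t-r)$ on $[r,T)$. In (iv), $p^{(2)}$ is positive on some interval $[0,\eta]$, so $p^{(2)}(T-)=-L\int_0^T\|p^{(2)}_s\|_2ds<0$.
\end{proof}

\subsection{Optimal stopping problem for dynamic risk measures}

Fix a position $\psi\in\mathcal S^2$, a time $\sigma\in\T_0$ and a past $H\in\D$. For $\tau\in\T_\sigma$, let $X^\tau$ be the first component of the solution of the BSDE $(f,\tau,\psi(\tau))$ started from $(\sigma,H)$. It exists and is unique under $({\bf A1})$ and $({\bf A3})$, by Theorem \ref{wp} below. The risk of $\psi(\tau)$ at time $\sigma$ and the minimal risk are
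\[
\rho^\tau(\sigma)=-X^\tau(\sigma),\qquad v(\sigma)=\essinf_{\tau\in\T_\sigma}\rho^\tau(\sigma).
\]
The past $H$ is omitted from the notation. It plays no role if $\sigma=0$ or if there is no delay. In these two cases we recover the problems of \cite{TA} and of \cite{QS} respectively.

\section{Reflected BSDEs with jumps and delayed generator}

We use the weighted norm method of \cite{DI1}. Its use for short delays on long horizons appears in \cite[Theorem 2.2]{DI1} and \cite{Ag}. To cover $({\bf A3})$(a), we take weights that are not exponential.

\begin{lemma}\label{energy}
Assume $({\bf A3})$. There are constants $c\in(0,1)$, $C_0>0$ and positive continuous functions $w,q,\ell$ on $[0,T]$, depending only on $(L,K,\alpha,T)$, with the following properties. Let $\sigma\in\T_0$, $\tau\in\T_\sigma$, $\Theta=(D,Z,U)\in\D(\sigma,0)$, and put
\[
\mathcal N(\Theta)=\E\Big[w(\sigma)D(\sigma)^2+\int_\sigma^\tau\big(\ell D^2+w|Z|^2+w|U|^2\big)(s)\,ds\Big].
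\]
\begin{itemize}
\item[(i)] We have $\E\int_\sigma^\tau q(s)\Lambda(\Theta_s)^2ds\le c\,\mathcal N(\Theta)$.
\item[(ii)] Suppose that $dD=-h\,dt+dA+dM^\Theta$ on $(\sigma,\tau]$, where $h$ is progressive and square integrable, and $A$ is predictable, rcll and of finite variation, with $D(t-)dA(t)\ge0$. Then
\[
\mathcal N(\Theta)\le\E\Big[w(\tau)D(\tau)^2+\int_\sigma^\tau q(s)h(s)^2ds\Big].
\]
\item[(iii)] If moreover $|h(s)|\le\Lambda(\Theta_s)+e(s)$, with $e\ge0$ progressive, then
\[
|D(\sigma)|\le C_0\,\E\Big[D(\tau)^2+\int_\sigma^\tau e(s)^2ds\,\Big|\,\F_\sigma\Big]^{1/2}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Given $w\in C^1$ and $q$, put
\[
\ell=w'-\frac{w^2}{q},\qquad Q(s)=\int_{[s-T,0]}q(s-v)\alpha(dv),\qquad Q_0=\int_0^Tq(t)\,\alpha([-T,-t))\,dt .
\]
We first choose $w$, $q$ and $c<1$ so that
\begin{equation}\label{weights}
KQ\le cw,\qquad L^2Q\le c\ell,\qquad L^2Q_0\le cw(0).
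\end{equation}

Under (a), take $q=1$, so that $Q\le1$ and $Q_0\le T$. Let $k=\max(K,L^2T)$. The solution of $w'=w^2+L^2$, $w(0)=k$, is $L\tan(Lt+\arctan(k/L))$, or $k/(1-kt)$ if $L=0$. By (a) it is finite on $[0,T]$. Hence so is the solution $w$ of $w'=w^2+L^2+\eta$, $w(0)=k+\eta$, for small $\eta>0$. Then $\ell=L^2+\eta$ and $w\ge k+\eta$, which gives \eqref{weights}.

Under (b), let $I$ be the integral in (b), and take $w(t)=e^{(1+\lambda)t}$ and $q=w/\lambda$. Then $\ell=w$, $Q\le Iw/\lambda$ and $Q_0\le I/\lambda$. So \eqref{weights} holds with $c=\max(K,L^2)I/\lambda$.

(i) By Fubini's theorem,
\[
\int_\sigma^\tau q(s)\Lambda(\Theta_s)^2ds\le L^2Q_0D(0)^2+\int_\sigma^\tau Q(s)\big(L^2D^2+K|Z|^2+K|U|^2\big)(s)\,ds .
\]
Since $D(0)=0$ unless $\sigma=0$, the claim follows from \eqref{weights}.

(ii) The processes $A$ and $M^\Theta$ have no common jump, so $d[D]\ge d[M^\Theta]$ on $(\sigma,\tau]$. It\^o's formula and the sign condition give
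\[
w(\tau)D(\tau)^2\ge w(\sigma)D(\sigma)^2+\int_\sigma^\tau(w'D^2-2wDh)ds+\int_\sigma^\tau w\,d[M^\Theta]+2\int_\sigma^\tau wD_-\,dM^\Theta .
\]
The last term has mean zero, by the Burkholder--Davis--Gundy inequality and $D\in\mathcal S^2$. Take expectations and use $2wDh\le w^2D^2/q+qh^2$.

(iii) Choose $\eta>0$ with $(1+\eta)c<1$. We have $h^2\le(1+\eta)\Lambda(\Theta_s)^2+(1+1/\eta)e^2$. Thus (i) and (ii) give $\E D(\sigma)^2\le C_0^2\,\E[D(\tau)^2+\int_\sigma^\tau e^2ds]$. For $B\in\F_\sigma$, the triple $\1_B\Theta$ belongs to $\D(\sigma,0)$ and satisfies the same hypotheses with $\1_Be$ on $(\sigma,\tau]$. This gives the conditional estimate.
\end{proof}

The next result is \cite[Proposition 3.1]{QS}; see also \cite{Es}.

\begin{proposition}\label{frozen}
If $\psi\in\mathcal S^2$ and $f(t,\theta)=g(t)$ is a square integrable process that does not depend on $\theta$, then the reflected BSDE $(g,\psi)$ started at time $0$ has a unique solution.
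\end{proposition}

\begin{theorem}\label{wp}
Assume $({\bf A1})$ and $({\bf A3})$. For every $(\sigma,H)$, equations \eqref{bsde} and \eqref{rbsde} each have a unique solution. For the BSDEs $(f,\tau,\xi)$ and $(f,\tau,\xi')$ started from $(\sigma,H)$,
\begin{equation}\label{E1}
|X(\sigma)-X'(\sigma)|\le C_0\,\E\big[|\xi-\xi'|^2\,\big|\,\F_\sigma\big]^{1/2}.
\end{equation}
If $f'$ also satisfies $({\bf A1})$, and $\Theta,\Theta'$ solve the reflected BSDEs $(f,\psi)$, $(f',\psi)$ started from $(\sigma,H)$, then
\begin{equation}\label{E2}
|Y(\sigma)-Y'(\sigma)|\le C_0\,\E\Big[\int_\sigma^T|(f-f')(s,\Theta_s)|^2ds\,\Big|\,\F_\sigma\Big]^{1/2}.
\end{equation}
\end{theorem}

\begin{proof}
Put $\tau=T$ in the reflected case. For two reflected solutions with the same obstacle, the second line of \eqref{rbsde} gives
\[
(Y_--Y'_-)\,d(A'-A)=(Y_--\psi_-)\,dA'+(Y'_--\psi_-)\,dA\ge0 .
\]
So Lemma \ref{energy}(ii) applies to differences of solutions of either equation.

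Consider the Hilbert space of progressive processes $g$ on $(\sigma,\tau]$, with squared norm $\E\int_\sigma^\tau qg^2ds$. For such a $g$, extended by zero, solve the equation with generator $g$ from time $0$. This is possible by martingale representation for \eqref{bsde}, and by Proposition \ref{frozen} for \eqref{rbsde}. Replace the triple by $H$ before $\sigma$, and $A$ by $A-A(\cdot\wedge\sigma)$. We obtain a solution $\Theta^g$ started from $(\sigma,H)$, which is unique by Lemma \ref{energy}(ii). By $({\bf A1})$ and Lemma \ref{energy}(i)--(ii),
\[
\E\int_\sigma^\tau q\,|f(s,\Theta^g_s)-f(s,\Theta^{g'}_s)|^2ds\le c\,\mathcal N(\Theta^g-\Theta^{g'})\le c\,\E\int_\sigma^\tau q\,|g-g'|^2ds .
\]
Thus $g\mapsto f(\cdot,\Theta^g_\cdot)$ is a contraction. Its fixed points correspond exactly to the solutions. Finally, \eqref{E1} and \eqref{E2} follow from Lemma \ref{energy}(iii), with $e=0$ and $e(s)=|(f-f')(s,\Theta_s)|$ respectively.
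\end{proof}

For a solution of \eqref{rbsde} and $\eps>0$, define
\[
\tau_\eps=\inf\{t\ge\sigma:\ Y(t)\le\psi(t)+\eps\},\qquad\tau^*=\inf\{t\ge\sigma:\ Y(t)=\psi(t)\}.
\]
Both belong to $\T_\sigma$, since $Y(T)=\psi(T)$. By ``$\Theta$ stopped at $\tau$'' we mean $(Y(\cdot\wedge\tau),Z\1_{[0,\tau]},U\1_{[0,\tau]})$. The following argument is classical (cf.\ \cite[Lemma 4.2]{QS}) and does not need $({\bf A3})$.

\begin{lemma}\label{flat}
Let $(\Theta,A)$ be any solution of \eqref{rbsde}. Then $\Theta$ stopped at $\tau_\eps$ solves the BSDE $(f,\tau_\eps,Y(\tau_\eps))$, and $0\le Y(\tau_\eps)-\psi(\tau_\eps)\le\eps$. If $\psi$ is l.u.s.c., then $\Theta$ stopped at $\tau^*$ solves the BSDE $(f,\tau^*,\psi(\tau^*))$.
\end{lemma}

\begin{proof}
Stopping at $\tau$ does not change the segments at times before $\tau$. The terminal values are given by right continuity. On $(\sigma,\tau_\eps]$ we have $Y_--\psi_-\ge\eps$, so $A(\tau_\eps)=0$.

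Now let $\psi$ be l.u.s.c.\ and let $S$ be a predictable time. On $\{\Delta A(S)>0\}$ we would have $Y(S)<Y(S-)=\psi(S-)\le\psi(S)$, which is impossible. Hence $A$ is continuous. As $Y>\psi$ on $[\sigma,\tau^*)$, we get $A(\tau^*)=0$.
\end{proof}

\section{Comparison principle and optimization problem}

\subsection{Comparison principle at the starting time}

\begin{theorem}\label{comp}
Let $f$ satisfy $({\bf A2})$, and assume one of the following:
\begin{itemize}
\item[(I)] $({\bf A1})$, $({\bf A3})$ and $({\bf P})$;
\item[(II)] $({\bf A1'})$ and $({\bf P'})$, with $K$ arbitrary.
\end{itemize}
Let $\Theta^1,\Theta^2\in\D(\sigma,H)$ be respectively a subsolution and a supersolution for $f$ on $[\sigma,\tau]$. If $X^1(\tau)\le X^2(\tau)$ a.s., then $X^1(\sigma)\le X^2(\sigma)$ a.s.
\end{theorem}

\begin{proof}
Put $(D,Z,U)=\Theta^1-\Theta^2$, with $Z=U=0$ on $[0,\sigma]$, and $h(t)=f(t,\Theta^1_t)-f(t,\Theta^2_t)$. Then $D(\tau)\le0$ and
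\[
dD=-h\,dt+dA+Z\,dW+\int_EU\,d\tilde N\qquad\text{on }(\sigma,\tau],
\]
where $A$ is predictable and nondecreasing. Let $j=2$ in case (I) and $j=1$ in case (II), and write $p=p^{(j)}$. In case (II), fix $a<1$ such that $\chi^a>0$ on $[0,T]$; this is possible by $({\bf P'})$ and continuity in $a$. Fix $\eps>0$.

\medskip
\emph{Step 1: truncation of the jumps.} For $x\in\R$ put
\[
U^x(s,\zeta)=\max\big(U(s,\zeta),\,-x^+-\eps\big),\qquad\gamma(s,x)=\int_E(U^x-U)(s,\zeta)\,m(d\zeta).
\]
The function $U^x(s)$ differs from $U(s)$ only on $\{\zeta:U(s,\zeta)<-\eps\}$, a set of $m$-measure at most $|U(s)|^2/\eps^2$. Therefore
\[
|U^x(s)|\le|U(s)|,\qquad0\le\gamma(s,x)\le|U(s)|^2/\eps .
\]
Moreover, $\gamma(s,x)$ and $|U^x(s)|$ are Lipschitz in $x$, with constants $|U(s)|^2/\eps^2$ and $|U(s)|/\eps$. Put $b=0$ in case (I), and
\[
b(s,x)=\kappa^{-1}\big(Lx^++\sqrt K\,|Z(s)|+\sqrt K\,|U^x(s)|\big)\qquad\text{in case (II)}.
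\]

\medskip
\emph{Step 2: the reserve.} On $[-T,T]$, let $P^0=D(0)^+\chi^a$ if we are in case (II) and $\sigma=0$. Let $P^0=0$ otherwise. Consider, for $t\in[-T,T]$, the equation
\begin{equation}\label{reserve}
\begin{gathered}
P(t)=P^0(t)+\int_0^{t^+}p(t-s)R(s)\,ds,\\
R(s)=(\gamma+b)\big(s,D(s-)-P(s)\big)\1_{(\sigma,T]}(s).
\end{gathered}
\end{equation}
This is a Volterra equation with a bounded kernel. The nonlinearity at $P=0$ and its Lipschitz constant are a.s.\ integrable in $s$. So Picard iteration converges uniformly, path by path, to a solution. The iterates are adapted. They are continuous on $[0,T]$, because the convolution of a bounded function with an integrable one is continuous. Hence $P$ has the same two properties. Since $R\ge0$ and $p\ge0$ on $[0,T)$, we have $P\ge0$.

Insert \eqref{p} into \eqref{reserve} and use Fubini's theorem. We find that $P-P^0$ is absolutely continuous, with derivative
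\[
R(t)-\kappa\|R_t\|_1-L\int_0^t\|p_{t-s}\|_j\,R(s)\,ds .
\]
The segment $(P-P^0)_t$ equals $\int_0^tp_{t-s}R(s)ds$. By Minkowski's inequality, the integral in the last display is therefore at least $\|(P-P^0)_t\|_j$. Also $\dot P^0(t)=-L\|P^0_t\|_j$, by \eqref{chi}. Thus
\begin{equation}\label{key}
\dot P(t)+L\|P_t\|_j+\kappa\|R_t\|_1\le R(t)\qquad\text{for a.e. }t\in[0,T].
\end{equation}

\medskip
\emph{Step 3: stopping.} Put
\[
G=D-P,\qquad B=\{D(\sigma)>0\},\qquad\nu=\inf\{t\ge\sigma:\ G(t)\le0\}.
\]
Since $P\ge0$ and $D(\tau)\le0$, we have $\nu\le\tau$. Outside $B$ we have $\nu=\sigma$. On $B$, the value $G(\sigma)$ is $D(\sigma)$ or $(1-a)D(\sigma)$, so $\nu>\sigma$. Define the predictable processes
\[
\hat Z=Z\1_{(\sigma,\nu]},\qquad\hat U(s)=U^{G(s-)}(s)\1_{(\sigma,\nu]}(s),\qquad\hat\gamma(s)=\gamma(s,G(s-))\1_{(\sigma,\nu]}(s).
\]
Let $\hat G=0$ on $[0,\sigma)$ and, for $t\ge\sigma$,
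\[
\hat G(t)=\1_B\Big(G(t\wedge\nu)+\int_{(\sigma,t\wedge\nu]}\int_E(\hat U-U)(s,\zeta)\,N(ds,d\zeta)\Big).
\]
We claim that
\begin{equation}\label{hat}
0<\hat G=G\le D\quad\text{on }[\sigma,\nu),\qquad-\eps\le\hat G(\nu)\le0 .
\end{equation}
It suffices to argue on $B$. On $(\sigma,\nu]$ we have $G_-\ge0$. At an atom $(s,\zeta)$ of $N$ in this interval, $\Delta G(s)=U(s,\zeta)$. At other times, $\Delta G=\Delta A\ge0$. If $\hat U>U$ at an atom $(s,\zeta)$, then $G(s)<-\eps$; hence $s=\nu$ and $\hat G(\nu)=-\eps$. If there is no such atom, then $\hat G(\nu)=G(\nu)\le0$ and $\Delta G(\nu)\ge-G(\nu-)-\eps$. This proves \eqref{hat}.

In particular $\hat\Theta=(\hat G,\hat Z,\hat U)\in\D(\sigma,0)$. As $\E\int\hat\gamma\,ds<\infty$, we can compensate the integral against $N$, and we obtain
\begin{equation}\label{dyn}
d\hat G=-(h+\dot P-\hat\gamma)\,dt+dA+dM^{\hat\Theta}\qquad\text{on }(\sigma,\nu].
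\end{equation}

\medskip
\emph{Step 4: bound on the drift.} All inequalities in this step hold for a.e.\ $t\in(\sigma,\nu)$. Since $U^2_t+\hat U_t\ge U^1_t$, assumption $({\bf A2})$ gives
\begin{equation}\label{h}
h(t)\le f(t,X^1_t,Z^1_t,U^2_t+\hat U_t)-f(t,\Theta^2_t)+\kappa\|\hat\gamma_t\|_1 .
\end{equation}

In case (I), we have $D_t=\hat G_t+P_t$, and $R=\hat\gamma$ up to time $\nu$. By \eqref{h}, $({\bf A1})$ and \eqref{key},
\[
h(t)\le\Lambda(\hat\Theta_t)+L\|P_t\|_2+\kappa\|R_t\|_1\le\Lambda(\hat\Theta_t)+\hat\gamma(t)-\dot P(t).
\]
Set $\hat h(t)=\Lambda(\hat\Theta_t)$ in this case.

In case (II), for almost every $s\in[-T,\nu)$ we have
\[
L|D(s)|+\sqrt K\,|\hat Z(s)|+\sqrt K\,|\hat U(s)|+\kappa\hat\gamma(s)=LP(s)+\kappa R(s).
\]
For $s>\sigma$ this follows from $|D|=G+P$ and the definition of $b$. For $s<\sigma$, both sides equal $LD(0)$ if $\sigma=0$, and both vanish if $\sigma>0$. By \eqref{h}, $({\bf A1'})$ and \eqref{key},
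\[
h(t)\le L\|P_t\|_1+\kappa\|R_t\|_1\le R(t)-\dot P(t)=\hat h(t)+\hat\gamma(t)-\dot P(t),
\]
where now $\hat h=\kappa^{-1}\big(L|\hat G|+\sqrt K|\hat Z|+\sqrt K|\hat U|\big)$. Note that this $\hat h$ involves no delay.

\medskip
\emph{Step 5: conclusion.} In both cases $h+\dot P-\hat\gamma\le\hat h$. So \eqref{dyn} can be written
\[
d\hat G=-\hat h\,dt+d\hat A+dM^{\hat\Theta}\qquad\text{on }(\sigma,\nu],
\]
with $\hat A$ predictable and nondecreasing, and $\hat G_-\,d\hat A\ge0$. We apply Lemma \ref{energy}(iii) on $[\sigma,\nu]$, with $e=0$. In case (I) we use the parameters $(L,K,\alpha)$. In case (II) we use the constants $\sqrt3L/\kappa$ and $3K/\kappa^2$ and the unit mass at $0$; for these, $({\bf A3})$ holds by Remark \ref{remA}. By \eqref{hat} we get $\hat G(\sigma)\le C\eps$, where $C$ does not depend on $\eps$. But $\hat G(\sigma)$ equals $D(\sigma)^+$ or $(1-a)D(\sigma)^+$. Letting $\eps\to0$ gives $D(\sigma)\le0$.
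\end{proof}

\begin{remark}
The theorem says nothing about times after $\sigma$, when the two pasts differ. It is therefore consistent with the failure of comparison in \cite{DI1}. If there are no jumps ($m=0$), then $R=P=0$ in case (I). Condition $({\bf P})$ can then be dropped, here and in Theorems \ref{snell} and \ref{main}.
\end{remark}

\subsection{Optimization problem for a single risk measure}

\begin{theorem}\label{snell}
Assume $({\bf A1})$, $({\bf A2})$, $({\bf A3})$ and $({\bf P})$. Let $\psi\in\mathcal S^2$, $\sigma\in\T_0$ and $H\in\D$, and let $Y$ be given by \eqref{rbsde}. Then
\[
-v(\sigma)=\esssup_{\tau\in\T_\sigma}X^\tau(\sigma)=Y(\sigma),\qquad X^{\tau_\eps}(\sigma)\ge Y(\sigma)-C_0\eps .
\]
If $\psi$ is l.u.s.c., then $\tau^*$ is optimal.
\end{theorem}

\begin{proof}
Let $\tau\in\T_\sigma$. The reflected solution is a supersolution on $[\sigma,\tau]$, and $Y(\tau)\ge\psi(\tau)$. Theorem \ref{comp} gives $X^\tau(\sigma)\le Y(\sigma)$. By Lemma \ref{flat} and \eqref{E1}, $|Y(\sigma)-X^{\tau_\eps}(\sigma)|\le C_0\eps$. If $\psi$ is l.u.s.c., Lemma \ref{flat} and uniqueness give $X^{\tau^*}(\sigma)=Y(\sigma)$.
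\end{proof}

\begin{corollary}
Under the same assumptions, let $(Y',Z',U')\in\D(\sigma,H)$ be a supersolution for $f$ on $[\sigma,T]$, with $Y'\ge\psi$ there. Then $Y'(\sigma)\ge Y(\sigma)$. This applies in particular to a solution of a reflected BSDE $(f',\psi')$ started from $(\sigma,H)$, with $f'\ge f$ and $\psi'\ge\psi$.
\end{corollary}

\begin{proof}
By Theorem \ref{comp}, $Y'(\sigma)\ge X^\tau(\sigma)$ for all $\tau\in\T_\sigma$. Apply Theorem \ref{snell}.
\end{proof}

\section{Robust optimal stopping problem}

Let $\{f^\delta,\ \delta\in\A\}$ be a family of generators. Fix $\psi$, $\sigma$ and $H$. Let $X^{\delta,\tau}$ be given by the BSDE $(f^\delta,\tau,\psi(\tau))$ started from $(\sigma,H)$. The lower and upper values of the game are
\[
\underline V(\sigma)=\esssup_{\tau\in\T_\sigma}\,\essinf_{\delta\in\A}X^{\delta,\tau}(\sigma),\qquad
\overline V(\sigma)=\essinf_{\delta\in\A}\,\esssup_{\tau\in\T_\sigma}X^{\delta,\tau}(\sigma).
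\]
The minimal worst-case risk is $-\underline V(\sigma)$.

\begin{definition}
A pair $(\bar\tau,\bar\delta)\in\T_\sigma\times\A$ is a \emph{saddle point} if, for all $(\tau,\delta)\in\T_\sigma\times\A$,
\[
X^{\bar\delta,\tau}(\sigma)\le X^{\bar\delta,\bar\tau}(\sigma)\le X^{\delta,\bar\tau}(\sigma)\quad\text{a.s.}
\]
\end{definition}

\subsection{Value of the game and saddle points}

\begin{theorem}\label{main}
Assume $({\bf A3})$ and $({\bf P})$. Let $f$ and all the $f^\delta$ satisfy $({\bf A1})$ and $({\bf A2})$, with $f\le f^\delta$. Let $\psi\in\mathcal S^2$, $\sigma\in\T_0$ and $H\in\D$ be arbitrary. Let $\Theta=(Y,Z,U)$ solve the reflected BSDE $(f,\psi)$ started from $(\sigma,H)$, and suppose that
\begin{equation}\label{attain}
\inf_{\delta\in\A}\E\int_\sigma^T|(f^\delta-f)(s,\Theta_s)|^2ds=0 .
\end{equation}
Then the following hold.
\begin{itemize}
\item[(i)] $\underline V(\sigma)=\overline V(\sigma)=Y(\sigma)$ a.s.
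\item[(ii)] $X^{\delta,\tau_\eps}(\sigma)\ge Y(\sigma)-C_0\eps$ for every $\delta\in\A$ and $\eps>0$.
\item[(iii)] If $\psi$ is l.u.s.c.\ and $f^{\bar\delta}(s,\Theta_s)=f(s,\Theta_s)$ a.e.\ on $(\sigma,T]$, then $(\tau^*,\bar\delta)$ is a saddle point.
\end{itemize}
\end{theorem}

\begin{proof}
Since $f^\delta\ge f$, a solution of a BSDE with generator $f^\delta$ is a supersolution for $f$. By Theorem \ref{comp},
\begin{equation}\label{low}
X^{\delta,\tau}(\sigma)\ge X^\tau(\sigma)\qquad\text{for all }\delta\in\A,\ \tau\in\T_\sigma .
\end{equation}
With Theorem \ref{snell} this gives (ii), and hence $\underline V(\sigma)\ge Y(\sigma)$.

Let $Y^\delta$ be given by the reflected BSDE $(f^\delta,\psi)$ started from $(\sigma,H)$. By Theorem \ref{snell} for $f^\delta$, and by \eqref{E2},
\[
\overline V(\sigma)\le Y^\delta(\sigma)\le Y(\sigma)+C_0\,\E\Big[\int_\sigma^T|(f^\delta-f)(s,\Theta_s)|^2ds\,\Big|\,\F_\sigma\Big]^{1/2}.
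\]
By \eqref{attain}, the last term tends to $0$ in $L^2$ along a sequence of controls. So $\overline V(\sigma)\le Y(\sigma)$. Since $\underline V(\sigma)\le\overline V(\sigma)$, we obtain (i).

In (iii), $\Theta$ also solves the reflected BSDE $(f^{\bar\delta},\psi)$. Theorem \ref{snell}, for $f^{\bar\delta}$ and for $f$, together with \eqref{low}, gives
\[
X^{\bar\delta,\tau}(\sigma)\le Y(\sigma)=X^{\bar\delta,\tau^*}(\sigma)=X^{\tau^*}(\sigma)\le X^{\delta,\tau^*}(\sigma).\qedhere
\]
\end{proof}

\begin{remark}
(i) Let $\Theta$ be the reflected solution started at time $0$. For every $\sigma\in\T_0$, it is also the solution started from $(\sigma,\Theta)$. Moreover, \eqref{attain} at time $0$ implies \eqref{attain} at time $\sigma$. So, with $H=\Theta$, the single process $Y$ gives the value of the game on the whole of $[0,T]$.

(ii) Condition \eqref{attain} holds if $f=f^{\bar\delta}$ for some $\bar\delta$, as is assumed in \cite[Theorem 5.4]{TA}. It also covers infima that are not attained. Let $F_1,F_2,\dots$ satisfy $({\bf A1})$ and $({\bf A2})$, with $\E\int_0^T\sup_n|F_n(t,0)|^2dt<\infty$. Let $\A$ be the set of progressive processes with values in a finite subset of $\{1,2,\dots\}$, and put $f^\delta(t,\cdot)=F_{\delta(t)}(t,\cdot)$. Then $f=\inf_nF_n$ satisfies $({\bf A1})$ and $({\bf A2})$. Condition \eqref{attain} follows by dominated convergence, on choosing controls that attain $\min_{n\le k}F_n(t,\Theta_t)$.
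\end{remark}

\begin{corollary}\label{cash}
For generators that do not depend on $y$ and satisfy $({\bf A1})$ and $({\bf A2})$ with $\kappa=1$, the assumptions $({\bf A3})$ and $({\bf P})$ in Theorem \ref{main} can be replaced by $KT<1$.
\end{corollary}

\begin{proof}
Take $L=0$. Then $({\bf A3})$(a) reads $KT<1$, and $({\bf P})$ holds by Lemma \ref{pos}(i).
\end{proof}

Under $({\bf A1'})$ we can remove the smallness of $K$. Theorem \ref{wp} is then unavailable, so the statement concerns whichever solutions exist. All equations in it are started from $(\sigma,H)$.

\begin{theorem}\label{verif}
Assume $({\bf P'})$. Let $f$ and all the $f^\delta$ satisfy $({\bf A1'})$, with $K$ arbitrary, and $({\bf A2})$. Suppose that $f\le f^\delta$, that $\psi\in\mathcal S^2$ is l.u.s.c., and that $\Theta=(Y,Z,U)$ solves the reflected BSDE $(f,\psi)$.
\begin{itemize}
\item[(i)] $Y(\sigma)$ is the largest value of $X(\sigma)$ over all $\tau\in\T_\sigma$ and all solutions of the BSDE $(f,\tau,\psi(\tau))$. It is attained at $\tau^*$. In particular, all solutions of the reflected BSDE have the same value at time $\sigma$.
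\item[(ii)] Suppose that $f^{\bar\delta}(s,\Theta_s)=f(s,\Theta_s)$ a.e.\ on $(\sigma,T]$. Then, for all $\tau$ and $\delta$, every solution $X$ of $(f^{\bar\delta},\tau,\psi(\tau))$ and every solution $X'$ of $(f^\delta,\tau^*,\psi(\tau^*))$ satisfy $X(\sigma)\le Y(\sigma)\le X'(\sigma)$.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma \ref{flat}, $\Theta$ stopped at $\tau^*$ solves the BSDE $(f,\tau^*,\psi(\tau^*))$. The triple $\Theta$ is a supersolution for $f$, and in (ii) also for $f^{\bar\delta}$. So case (II) of Theorem \ref{comp} gives $X(\sigma)\le Y(\sigma)$ in both parts. Finally, $X'$ is a supersolution for $f$ on $[\sigma,\tau^*]$, with $X'(\tau^*)=Y(\tau^*)$. The same theorem gives $Y(\sigma)\le X'(\sigma)$.
\end{proof}

\subsection{Sharpness of the assumptions}

In this subsection the family consists of a single generator, and all equations are started at time $0$. We first show that the positivity conditions are necessary. The hypothesis on $m$ below holds, for instance, whenever $m$ is not purely atomic.

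\begin{theorem}\label{nec}
Suppose that $m$ has sets of arbitrarily small positive measure. If $({\bf P})$ fails, there exist a deterministic generator $f$ satisfying $({\bf A1})$ and $({\bf A2})$, a deterministic continuous obstacle $\psi$, and $\tau\in\T_0$, such that:
\begin{itemize}
\item the zero process solves the reflected BSDE $(f,\psi)$;
\item the BSDE $(f,\tau,\psi(\tau))$ has a solution with $X(0)>0$.
\end{itemize}
The same is true with $({\bf P'})$ and $({\bf A1'})$ in place of $({\bf P})$ and $({\bf A1})$.

Consequently, for such $m$ and under $({\bf A3})$, the conclusion of Theorem \ref{main} holds for all data satisfying its other hypotheses if and only if $({\bf P})$ holds. Likewise, $({\bf P'})$ is necessary and sufficient in Theorem \ref{verif}.
\end{theorem}

\begin{proof}
If $({\bf P'})$ fails because $\chi^1(T)\le0$, let $\tau$ be the first zero of $\chi^1$. Take $f=L\|y\|_1$, $\psi=0$ and the solution $(\chi^1(\cdot\wedge\tau),0,0)$.

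It remains to treat the case where $p^{(j)}(t_0)<0$ for some $t_0<T$, with $j=2$ or $j=1$. Since $p^{(j)}$ is nonincreasing, we may assume that $t_0>0$ and $\alpha(\{-t_0\})=0$.

\medskip
\emph{The generator.} Choose $\lambda\in(0,1)$ so close to $1$ that the solution $p$ of \eqref{p}, with $\lambda L$ in place of $L$, still satisfies $p(t_0)<0$. Choose $\Gamma\subset E$ such that $\mu=m(\Gamma)$ satisfies $0<\kappa^2\mu\le(1-\lambda^2)K$. Put
\[
f(y,z,u)=\lambda L\|y\|_j-\kappa\int\!\!\int_\Gamma u(v,\zeta)\,m(d\zeta)\alpha(dv).
\]
Then $({\bf A2})$ holds, and
\[
|f(\theta)-f(\theta')|\le\lambda L\|y-y'\|_j+\sqrt{(1-\lambda^2)K}\,\|u-u'\|_1 .
\]
This gives $({\bf A1})$ by the Cauchy--Schwarz inequality, and it gives $({\bf A1'})$ if $j=1$.

\medskip
\emph{A deterministic path.} For $0<\eta<\min(1,t_0)$, put $c_\eta(t)=\min(t^+/\eta,1)$. Let $x$ be the continuous function with $x=\eta$ on $(-\infty,0]$ and
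\[
x(t)=\eta+c_\eta(t)-\kappa\int c_\eta(t+v)\alpha(dv)-\lambda L\int_0^t\|x_s\|_j\,ds,\qquad t\ge0 .
\]
By Gronwall's lemma, $|x|\le(2+\kappa)e^{LT}$ on $[0,T]$. Let $e_\eta(t)$ be the difference between the sum of the first three terms on the right and $1-\kappa\alpha([-t,0])$. It is uniformly bounded. As $\eta\to0$, it tends to $0$ at every $t>0$ with $\alpha(\{-t\})=0$. By the Cauchy--Schwarz inequality and Fubini's theorem,
\[
|x(t)-p(t)|^2\le2e_\eta(t)^2+2L^2T\Big(T\eta^2+\int_0^t|x(s)-p(s)|^2ds\Big).
\]
Gronwall's lemma gives $\int_0^T|x-p|^2ds\to0$, and then $x(t_0)\to p(t_0)$. Fix $\eta$ so small that $x(t_0)<0$ and $\sup_{[0,T]}|x|<1/(\eta\mu)$.

\medskip
\emph{The obstacle.} Put $\psi=x-1/(\eta\mu)$ on $[0,\eta]$, $\psi(t_0)=x(t_0)$ and $\psi(T)=0$. Interpolate linearly on $[\eta,t_0]$ and on $[t_0,T]$. Since $\psi\le0$, $\psi(T)=0$ and $f(0)=0$, the zero process solves the reflected BSDE.

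\medskip
\emph{The stopping time.} Let $J$ be the first time at which $N$ has an atom with mark in $\Gamma$, with $J=\infty$ if there is none. Put $\tau=J$ if $J\le\eta$, and $\tau=t_0$ otherwise. For $t\le\tau$ define
\[
X(t)=x(t)-\frac{\1_{\{J\le t\wedge\eta\}}}{\eta\mu},\qquad Z(t)=0,\qquad U(t,\zeta)=-\frac{\1_{(0,J\wedge\eta]}(t)\1_\Gamma(\zeta)}{\eta\mu}.
\]
Let $\Theta$ be this triple, stopped at $\tau$. For $t\le\tau$ we have
\[
M^\Theta(t)=c_\eta(t)-\frac{\1_{\{J\le t\wedge\eta\}}}{\eta\mu},\qquad
\int_0^tf(\Theta_s)ds=\lambda L\int_0^t\|x_s\|_jds+\kappa\int c_\eta(t+v)\alpha(dv).
\]
Hence $X(t)=\eta-\int_0^tf(\Theta_s)ds+M^\Theta(t)$. Also $X(\tau)=\psi(\tau)$, both on $\{J\le\eta\}$ and on its complement. So $\Theta$ solves the BSDE $(f,\tau,\psi(\tau))$, and $X(0)=\eta>0$.
\end{proof}

\begin{remark}
Take $m$ as above, $\kappa=1$, and $L^2=K$ as small as we like. Take any $\alpha$ with $\alpha(\{0\})<1$ and $\alpha(\{-T\})=0$. By Lemma \ref{pos}(iv), $({\bf P})$ fails. The generator just constructed has slope $-\1_\Gamma$ in $u$, so it satisfies the hypotheses of \cite{TA}. Yet $\sup_\tau X^\tau(0)>Y(0)$. Thus \cite[Theorems 2.6 and 5.4]{TA} do not hold as stated for all generators depending on $y$.
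\end{remark}

Next, the constant $1$ in Corollary \ref{cash} cannot be increased. The proof uses the classical computation of the mean hitting time of a square root boundary; see \cite{Sh}.

\begin{proposition}\label{KT}
Let $KT>1$, let $\alpha$ be uniform on $[-T,0]$, and let $f=\sqrt K\,\|z\|_2$. There is $\tau\in\T_0$ such that, for every $x\ge0$, the BSDE $(f,\tau,0)$ has a solution with $X(0)=x$. So the stopping problem with $\psi=0$ has no finite value, although zero solves the reflected BSDE.
\end{proposition}

\begin{proof}
Choose $\eta\in(0,T)$ such that $k=(T-\eta)\sqrt{K/T}>1$. For $t<\eta$, put $M^0(t)=\int_0^t(\eta-s)^{-1/2}dW^1(s)$, where $W^1$ is the first coordinate of $W$. Let
\[
S=\inf\{t:\ 1+M^0(t)\le k\langle M^0\rangle_t^{1/2}\}.
\]
Since $\langle M^0\rangle_t\to\infty$ as $t\uparrow\eta$, the process $M^0$ reaches $-1$ before $\eta$. So $S<\eta$ a.s. For $M=M^0(\cdot\wedge S)$ and $t<\eta$,
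\[
1+\E\langle M\rangle_t=\E(1+M(t))^2\ge k^2\,\E\langle M\rangle_t .
\]
Hence $\E\langle M\rangle_S\le1/(k^2-1)$, and $M=\int Z\,dW$ with $Z\in\mathcal H^2$. We have $f(Z_t)=(K\langle M\rangle_t/T)^{1/2}$. The continuous process $X(t)=1+M(t)-\int_0^tf(Z_s)ds$ belongs to $\mathcal S^2$, and
\[
X(T)\le1+M(S)-k\langle M\rangle_S^{1/2}=0 .
\]
Let $\tau$ be the first zero of $X$. Since $f$ is positively homogeneous, $(xX,xZ,0)$ stopped at $\tau$ is the required solution.
\end{proof}

The same example shows that $\|\cdot\|_1$ cannot be replaced by $\|\cdot\|_2$ in Theorem \ref{verif}. We do not decide the case $KT=1$, and we do not claim that $({\bf A3})$ is optimal when $L>0$.

Finally, we show why the past must be held fixed at positive times.

\begin{proposition}\label{blow}
Let $T=3r$ and $0<KT<1$, and let $\alpha$ be the unit mass at $-r$. Let $f(t,\Theta_t)=\sqrt K\,Z^1(t-r)$, where $Z^1$ is the first coordinate of $Z$, and let $\psi(t)=(t-2r)^+/r$. Let $\tilde X^\tau$ be given by the BSDE $(f,\tau,\psi(\tau))$ started at time $0$. Then, for every $t\in(0,r]$,
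\[
\esssup_{\tau\in\T_t}\tilde X^\tau(t)=+\infty\quad\text{a.s.}
\]
\end{proposition}

\begin{proof}
Put $B(s)=W^1(s)-\sqrt K\,s$. Let $\phi\ge0$ be a deterministic step function vanishing after $t$. Let $M=\frac12+\int_0^\cdot\hat\phi\,dB$ be the process $\frac12+\int_0^\cdot\phi\,dB$ stopped on leaving $(0,1)$. Then $\tau=2r+rM(t)$ belongs to $\T_t$, and $\psi(\tau)=M(t)$. The process
\[
s\longmapsto\frac12+\int_0^s\hat\phi\,dW^1-\sqrt K\int_0^{(s-r)^+}\hat\phi(u)\,du
\]
equals $M(t)$ for $s\ge2r$. By Theorem \ref{wp} it is $\tilde X^\tau$. At time $t$ it equals $M(t)+\sqrt K\int_0^t\hat\phi\,du$. Therefore
\begin{equation}\label{big}
\tilde X^\tau(t)\ge\sqrt K\int_0^t\phi(u)\,du\qquad\text{on }\Big\{\sup_{s\le t}\Big|\int_0^s\phi\,dB\Big|<\frac12\Big\}.
\end{equation}

Consider the functions $\phi=k\1_I$, where $k,n\ge1$ are integers and $I$ is a union of cells of the partition of $[0,t]$ into $n$ equal intervals. This family is countable. So \eqref{big} holds for all its members outside a single null set, and the integrals are finite sums of increments of $B$.

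Given a path of $B$, go through the $n$ cells in order. Keep a cell if its increment has the sign opposite to the sum of the increments already kept, counting a zero sum as positive. Let $I_n$ be the union of the kept cells, and let $o_n$ be the largest oscillation of $B$ on a cell. The running sums stay in $[-o_n,o_n]$, so
\[
\sup_{s\le t}\Big|\int_0^s\1_{I_n}dB\Big|\le2o_n\longrightarrow0 .
\]
Under the equivalent probability for which $B$ is a Brownian motion, the number of kept cells is binomial with parameters $(n,\frac12)$. By Hoeffding's inequality and the Borel--Cantelli lemma, a.s.\ $I_n$ has length at least $t/4$ for all large $n$. So, for almost every path and every $k$, some member of the family gives $\tilde X^\tau(t)\ge k\sqrt K\,t/4$ in \eqref{big}. Since $k$ is arbitrary, the result follows.
\end{proof}

In this example the reflected solution is $Y\equiv1$. If the past is recomputed for each $\tau$, then \eqref{goal} fails on every stochastic interval $[0,\widehat\sigma]$ with $\widehat\sigma>0$: take $\sigma=t\wedge\widehat\sigma$ with $t$ small. With the past held fixed, it holds at every stopping time by Corollary \ref{cash}.

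\end{document}
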